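# Counting and Completing Low-Rank Categorical Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study real matrices of rank at most $r$ whose entries belong to a set of $K$ categories. For every alphabet, the number of distinct rows times the number of distinct columns is $O_K(rK^r)$. We determine its exact maximum for every alphabet with $K\ge3$ and all sufficiently large $r$. For ratings in $\{1,\dots,K\}$ it is $rK^r$. This extends a theorem of Kupavskii and Weltge on binary matrices. We deduce an asymptotic formula for the number of such matrices, valid for ranks up to a power of the dimension. There are about $K^{rd}$ of size $d\times d$, rather than the $K^{2rd}$ suggested by counting parameters, and almost every low-rank rating matrix has only $r$ distinct rows or only $r$ distinct columns. Finally, we obtain the minimax risk of predicting noisy ratings sequentially, with its exact constant.

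## I. Introduction

In most work on matrix completion with categorical observations, the low-rank matrix holds real-valued latent scores. The first example of Cao and Xie [1] is different. There the unknown matrix is itself the table of true ratings, with entries in $\{1,\dots,K\}$, and a user's mood perturbs the rating that is reported. Their bounds concern a convex relaxation, which ignores discreteness. This leaves a basic question about the model: *how many matrices are both low-rank and categorical, and what do they look like?*

A $d_1\times d_2$ matrix of rank $r$ has $r(d_1+d_2-r)$ parameters. Over a field with $K$ elements, the number of such matrices is of order $K^{r(d_1+d_2-r)}$. We show that over the reals, only one of the two factors can carry its full share of information. The main step is an extremal theorem on the numbers of distinct rows and columns. It requires no arithmetic or separation assumption on the categories. The enumeration, the typical structure and the minimax risk follow from it.

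The closest work is that of Kupavskii and Weltge [2]. They prove that a $\{0,1\}$ matrix of rank $r$ without repeated rows or columns has at most $(r+1)2^r$ entries. We borrow their plan of slicing by a hyperplane and charging the columns that merge to constant submatrices. Their proof normalizes the matrix by translations and sign changes specific to two values. We instead use an induction on the alphabet, followed by a structural argument. For the alphabet $\{1,\dots,K\}$, the best earlier bound we know is $K^r2^{O(K\sqrt r)}$, which follows from the constant-submatrix theorem of Hunter, Milojević, Sudakov and Tomon [3, Theorem 1.13]. Our enumeration passes through maximal configurations, which were counted in the binary case in [4]. The opposite regime, of bounded corank, is treated in [5]. Statistical results with discrete observations include [1], [6], [7], and results with discrete factors include [8], [9].

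Section II defines the model. Section III states the extremal, counting and minimax theorems. Section IV gives examples, and Section V discusses what remains open. Proofs are in the appendix.

We write $[d]=\{1,\dots,d\}$ and $e_i$ for the standard basis vectors. A *flat* is an affine subspace. Logarithms are natural, and $D$, $H$ and $I$ denote Kullback–Leibler (KL) divergence, entropy and mutual information. Implied constants may depend on $K$ and on any parameter declared fixed.

## II. Formulation

Let $S\subset\mathbb R$ have $K$ elements, and define

$$\mathcal M_r=\{M\in S^{d_1\times d_2}:\operatorname{rank}(M)\le r\},\qquad d_1\ge d_2 .$$

A matrix is *reduced* if it has no repeated row or column. For a matrix $M$ with entries in $S$, we use three quantities:

- $\operatorname{size}(M)$ is the number of distinct rows times the number of distinct columns.
- $n(M)$ is the dimension of the affine hull of the rows. Thus $n(M)\le\operatorname{rank}(M)\le n(M)+1$.
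- For reduced $M$, $\operatorname{mono}(M)$ is the largest number of entries in a constant submatrix.

A reduced matrix of rank $r$ can be written as $[\langle x,y\rangle]_{x\in A,\,y\in B}$, where $A$ and $B$ both span $\mathbb R^r$. We call the elements of $A$ rows and those of $B$ columns.

On any $t$-dimensional flat $F$, some $t$ columns form an affine coordinate system. In these *column coordinates*, $A\cap F\subseteq S^t$. Hence, and by symmetry,

$$|A\cap F|\le K^{\dim F},\qquad |B\cap F|\le K^{\dim F}. \tag{1}$$

The simplest way to obtain low rank is to repeat columns. For $K\ge2$, let $\sigma=2$ if $S=-S$ and $\sigma=1$ otherwise. Put

$$E_r=\{\lambda e_i:\ i\in[r],\ \lambda S\subseteq S\},\qquad b_r=|E_r|=\sigma r+\mathbb I_{[0\in S]} .$$

We call $M$ *$r$-clustered* if $M=CZ$, where $C$ has $r$ columns with entries in $S$ and every column of $Z$ belongs to $E_r$. For $S=[K]$, this means that $M$ has at most $r$ distinct columns. An $r$-clustered matrix has size at most $b_rK^r$, and $A=S^r$, $B=E_r$ attains this value.

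For the statistical problem, let $f(a)=(f_1(a),\dots,f_K(a))$ be the known distribution of the response when the true entry is $a\in S$. We assume only that these $K$ distributions are distinct, as they are in the mood example of [1]. Positions are drawn independently and uniformly, and each draw produces a fresh response.

Before observation $u$, a predictor assigns a distribution $\widehat P^u_{ij}$ to every position, using the earlier observations. Its error $D(f(M)\|\widehat P^u)$ is the KL divergence averaged over all positions. The minimax risk is

$$R_m=\inf_{\widehat P}\ \max_{M\in\mathcal M_r}\ \frac1m\sum_{u=1}^m\mathbb E\,D\big(f(M)\,\|\,\widehat P^u\big).$$

## III. Performance bounds

Let $c_K=4^{K-1}K!$. For $K\ge2$ and $\mu>0$, define

$$\omega(\mu)=4c_{K-1}\max_{\rho\in\mathbb Z_{\ge0}}(\rho+1)(K-1)^\rho\min\{K^{-\rho},\mu\}.$$

Then $\omega(\mu)\to0$ as $\mu\to0$. Also $\omega(\mu)\le c_K$, because $(\rho+1)(1-1/K)^\rho\le\sum_{j\ge0}(1-1/K)^j=K$.

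The first two lemmas give the order of the largest size.

**Lemma 1.** *Let $M'$ be a submatrix of a reduced matrix $M$. Grouping equal rows and equal columns of $M'$ partitions it into $\operatorname{size}(M')$ constant blocks, each with at most $K^{n(M)-n(M')}$ entries.*

**Lemma 2.** *Let $M$ be reduced and $n=n(M)$. Then*

$$\operatorname{size}(M)\le c_K(n+1)K^n. \tag{2}$$

*If $n\ge1$, then $M$ has a reduced submatrix $M'$ with $n(M')=n-1$ and*

$$\frac{\operatorname{size}(M)}{K^n}\le\frac{\operatorname{size}(M')}{K^{n-1}}+\omega\!\left(\frac{\operatorname{mono}(M)}{K^n}\right). \tag{3}$$

The next three lemmas describe matrices that come within a constant factor of (2). Here $K\ge2$ is fixed, but the alphabet may vary along a sequence.

**Lemma 3.** *Fix $\epsilon>0$. Consider a sequence of reduced matrices of ranks $r\to\infty$ with $\operatorname{size}(M)\ge\epsilon rK^r$ and $\operatorname{mono}(M)\ge\epsilon K^r$. After transposing some of them, there are subspaces $L$ such that*

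$$|A\cap L|=(1-o(1))|A|,\qquad |A|=\Omega(K^{\dim L}). \tag{4}$$

**Lemma 4.** *Suppose a sequence satisfies (4). Along a subsequence there are flats $F$, of dimension $t$, with*

$$|A\cap F|=(1-o(1))|A|=\Omega(K^t).$$

*In column coordinates, every restriction of a column to $F$ involves $O(1)$ coordinates. All but $O(1)$ of the distinct restrictions have the form $\tau(x_i)$, where $\tau$ is affine and $\tau(S)=S$.*

**Lemma 5.** *Fix $\epsilon>0$. For all sufficiently large $r$, a reduced matrix of rank $r$ with $\operatorname{size}(M)\ge\epsilon rK^r$ satisfies $\operatorname{mono}(M)=\Omega(K^r)$.*

**Theorem 1 (Extremal size).** *Every matrix of rank at most $r$ with entries in $S$ has size at most $c_K(r+1)K^r$.*

*For each $K\ge3$ there is $r_0\ge2$, depending only on $K$, such that for $r\ge r_0$ the maximum size is exactly*

$$b_rK^r .$$

*Moreover, for $r\ge r_0$, if $M$ has rank at most $r$ and $\operatorname{size}(M)>(b_r-\frac12)K^r$, then $M$ or $M^T$ is $r$-clustered.*

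**Remark 1.** The maximum depends on the values of the categories only through whether $0\in S$ and whether $S=-S$. In particular, the many additive relations among the integers $1,\dots,K$ give no advantage over a generic alphabet.

To count matrices, we need one more lemma.

**Lemma 6.** *There is a family of at most $\Gamma_r=(r+1)K^{r^2+r\binom{r+K}{K}}$ reduced matrices of rank at most $r$, with entries in $S$, such that every member of $\mathcal M_r$ is obtained from one of them by selecting rows and columns with repetition.*

**Theorem 2 (Enumeration).** *For all $r$ and $d_1\ge d_2$,*

$$|\mathcal M_r|\le\Gamma_r\,K^{rd_1}\big(c_K(r+1)\big)^{d_2}. \tag{5}$$

*If $K\ge3$ is fixed, $d_2\to\infty$ and $r_0\le r\le d_2^{1/(K+3)}$, then*

$$|\mathcal M_r|=(1+o(1))\,\frac{K^{rd_1}b_r^{d_2}+K^{rd_2}b_r^{d_1}}{\sigma^r\,r!}. \tag{6}$$

*In this range, all but a fraction $e^{-\Omega(d_2/r)}$ of the members of $\mathcal M_r$ are $r$-clustered or have an $r$-clustered transpose.*

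**Remark 2.** Take $S=[K]$, with parameters in the range of (6). With probability tending to one, a uniformly random member of $\mathcal M_r$ has exactly $r$ types of items or exactly $r$ types of users. Thus the typical exactly low-rank rating table is a clustering model.

**Theorem 3 (Minimax risk).** *Fix $S$ with $K\ge3$, the link $f$, and $r\ge r_0$. If $d_1\ge d_2\to\infty$ and $m/d_1\to\infty$, then*

$$R_m=\frac{rd_1\log K+d_2\log b_r+o(d_1)}{m}. \tag{7}$$

**Remark 3.** The link affects only the remainder in (7). For square rating matrices, the risk is asymptotic to $(r\log K+\log r)d/m$. For large $r$, this is about half the value $2rd\log K/m$ suggested by counting parameters. The passage from counting to risk uses the standard mixture and mutual-information bounds; see [10].

## IV. Numerical examples

The following examples can be checked by hand. Table I evaluates Theorem 1 for three codings of a five-point scale.

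**Table I.** Largest size for $r\ge r_0$.

| Alphabet | $\{1,\dots,5\}$ | $\{0,\dots,4\}$ | $\{-2,\dots,2\}$ |
|---|---|---|---|
| Largest size | $r5^r$ | $(r+1)5^r$ | $(2r+1)5^r$ |

Some restriction on the rank is necessary. For $S=\{-1,0,1\}$ and $r=2$, take

$$A=\{0,\pm e_1,\pm e_2,\pm(e_1+e_2)\},\qquad B=\{0,\pm e_1,\pm e_2,\pm(e_1-e_2)\}.$$

The size is $49$, whereas $b_2K^2=45$.

Large matrices need not resemble the extremal one. For $S=\{0,\dots,K-1\}$ and $1\le t<r$, take

$$A=(S^t\times\{0\}^{r-t})\cup\{e_{t+1},\dots,e_r\},\qquad B=E_t\times S^{r-t}.$$

The size is $(t+1)\big(K^r+(r-t)K^{r-t}\big)$. For $t=\lfloor r/2\rfloor$, both sets are exponentially large and the size is about half the maximum. For $t=r-1$, the size exceeds $(b_r-1)K^r$, although neither the matrix nor its transpose is $r$-clustered. So the constant $\frac12$ in Theorem 1 cannot be replaced by $1$.

## V. Discussions

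Exact low rank is a much stronger assumption on a table of ratings than on a table of latent scores. It essentially halves the description length of a square matrix, and it typically forces clustering. These conclusions do not cover approximately low-rank matrices.

Our proof does not give an explicit $r_0$, and the predictor used for (7) is not claimed to be efficient. We do not know whether the bound $rK^r$ for $S=[K]$ holds at every rank, or how far the range of $r$ in (6) can be extended.

## Appendix: Proofs

We use the following facts for $K\ge2$.

**(F1)** *An affine function that is constant on at least $\theta K^t$ points of $S^t$ involves at most $\theta^{-2}$ coordinates.*

Indeed, a sum of $\ell$ nonzero reals with independent uniform signs takes any given value with probability at most $\binom{\ell}{\lfloor\ell/2\rfloor}2^{-\ell}\le\ell^{-1/2}$ [11]. Generate each coordinate of a uniform point of $S^t$ by choosing a random two-element subset of $S$ and then one of its members. Conditioning on the subsets gives (F1).

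**(F2)** A linear function involving at least two coordinates takes at least $2K-1>K$ values on $S^t$. Hence the linear functions mapping $S^t$ into $S$ are exactly those with coefficient vector in $E_t$.

**(F3)** No nonzero translation preserves $S$. At most two affine maps satisfy $\tau(S)=S$, namely the identity and possibly a reflection. Exactly $\sigma$ of them are linear.

**(F4)** For fixed $\ell$ and $q$, every sufficiently large family of sets of size at most $\ell$ contains $q$ sets whose pairwise intersections all coincide [12].

### Proof of Lemma 1

Write $n=n(M)$ and $\rho=n(M')$. Let $F$ be the affine hull of the elements of $A$ used by $M'$, and let $t=\dim F$.

The columns of $M'$ define an affine map on $F$ whose image has dimension $\rho$. Its fibers have dimension $t-\rho$. By (1), a class of equal rows has at most $K^{t-\rho}$ members.

Columns that are equal in $M'$ agree on $F$. They are then determined by their values on $n-t$ further rows, so a class of equal columns has at most $K^{n-t}$ members. Multiplying the two bounds proves the lemma. ∎

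### Proof of Lemma 2

We use induction on $K$, and for each $K$ induction on $n$. The case $K=1$ is trivial. If $n=0$, the size is at most $K\le c_K$. Assume $K\ge2$ and $n\ge1$.

Let $w$ be the largest number of entries in a submatrix that omits some value of $S$. Lemma 1 and the bound (2) for $K-1$ categories give

$$w\le\max_\rho c_{K-1}(\rho+1)(K-1)^\rho\min\{K^{n-\rho},\operatorname{mono}(M)\}
=\frac{K^n}{4}\,\omega\!\left(\frac{\operatorname{mono}(M)}{K^n}\right). \tag{8}$$

Take a nonconstant column. The rows on which it has its most frequent value number at least $|A|/K$, and they span a proper subflat of $\operatorname{aff}A$. Adjoin rows until their affine hull $F$ has dimension $n-1$. Put $A_0=A\cap F$, and let $h$ be a nonzero affine function on $\operatorname{aff}A$ vanishing on $F$.

Group the columns by their restrictions to $A_0$. Each class has at most $K$ members, and these differ on $A$ by multiples of $h$. From each class keep the member with the largest multiple, and call the resulting set $B_0$. The matrix $M'$ on $A_0\times B_0$ is reduced, and $n(M')=n-1$.

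For each discarded column $y$, some $y+\lambda h$ with $\lambda>0$ also maps $A$ into $S$. Thus $y$ omits $\max S$ on the rows where $h>0$, and it omits $\min S$ on the rows where $h<0$. Therefore

$$|A\setminus A_0|\,|B\setminus B_0|\le2w .$$

The ratios $\xi=|A|/|A_0|$ and $\eta=|B|/|B_0|$ lie in $[1,K]$. On this square,

$$\xi\eta\le K+2(\xi-1)(\eta-1),$$

since the inequality is affine in each variable and holds at the four corners. Multiplying by $|A_0||B_0|$ gives

$$\operatorname{size}(M)\le K\operatorname{size}(M')+4w.$$

Together with (8), this proves (3). Since $\omega\le c_K$, the induction on $n$ gives (2). ∎

### Proof of Lemma 3

Let $A'\times B'$ be a constant submatrix with at least $\epsilon K^r$ entries. Set

$$U=\operatorname{span}(A'-A'),\qquad s=\dim U,\qquad W=\operatorname{span}B'\subseteq U^\perp .$$

By (1), $|A'|\le K^s$ and $|B'|\le K^{\dim W}\le K^{r-s}$. Consequently

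$$|A'|\ge\epsilon K^s,\qquad |B'|\ge\epsilon K^{r-s},\qquad \dim W^\perp=s+O(1).$$

We first establish two statements.

- **(a)** A set of columns spanning $\rho$ dimensions modulo $U^\perp$ meets $O(\rho+1)$ cosets of $U^\perp$.
- **(b)** A set of rows spanning $\rho$ dimensions modulo $U$ meets $O(\rho+1)$ cosets of $U$.

For (a), form the submatrix on $A'$ and the given columns. Its rows have affine dimension $\rho$, and by (1) each occurs at most $K^{s-\rho}$ times. There are thus at least $\epsilon K^\rho$ distinct rows. By (2), there are $O(\rho+1)$ distinct columns. Columns agreeing on $A'$ lie in one coset of $U^\perp$, which proves (a).

For (b), form the submatrix on the given rows and $B'$. It has some rank $\rho'\le\rho$, and each column occurs at most $K^{\dim W-\rho'}$ times. It therefore has at least $\epsilon K^{\rho'}$ distinct columns and, by (2), $O(\rho+1)$ distinct rows. So the given rows meet $O(\rho+1)$ cosets of $W^\perp$.

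Now choose column coordinates on $W^\perp$. The same columns serve as coordinates on each of its cosets. The subspace $U$ is cut out of $W^\perp$ by $O(1)$ linear forms in these coordinates. Each form is constant on $A'$, which occupies a fraction $\Omega(1)$ of the coordinate cube. By (F1), the forms involve $O(1)$ coordinates in total. Hence the rows in any one coset of $W^\perp$ meet only $O(1)$ cosets of $U$. This proves (b).

From now on we use only (a), (b) and the lower bound on the size. These are symmetric under exchanging $(A,U)$ with $(B,U^\perp)$. Write

$$|A|=\alpha K^s,\qquad |B|=\beta K^{r-s}.$$

Then $\alpha\beta\ge\epsilon r$. By (a) and (b), each side meets $O(r)$ cosets. Thus $\alpha,\beta=O(r)$, and in turn $\alpha,\beta=\Omega(1)$. Transposing if necessary, we may assume $\beta\ge\sqrt{\epsilon r}$.

Call a coset $Q$ of $U$ *heavy* if $|A\cap Q|\ge K^s/r^2$. The other cosets together contain $O(K^s/r)=o(|A|)$ rows. Let $L$ be the span of the heavy cosets, and write $\dim L=s+j$. It remains to show that $K^j=O(\alpha)$.

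Call a column *deficient* for a heavy coset $Q$ if it does not map $A\cap Q$ onto $S$. Suppose $\rho$ deficient columns are independent modulo $U^\perp$. Extending them to column coordinates on $Q$ gives

$$K^s/r^2\le|A\cap Q|\le(K-1)^\rho K^{s-\rho},$$

so $\rho=O(\log r)$. By (a) and (1), at most $O(\log r)K^{r-s}$ columns are deficient for $Q$.

Choose $j'=\min\{j,\lceil\log^2r\rceil\}$ heavy cosets that are linearly independent modulo $U$. Let $L'$ be the span of these cosets and $U$. Discard every column deficient for one of them. This removes $O(\log^3r)K^{r-s}=o(|B|)$ columns.

Suppose two remaining columns satisfy $y-y'\in U^\perp$. Their difference is constant on each chosen coset, and both map its rows onto $S$. By (F3), the constant is zero. Hence $y-y'\in(L')^\perp$.

By (1), each of the $O(r)$ occupied cosets of $U^\perp$ now contains at most $K^{r-s-j'}$ remaining columns. It follows that

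$$K^{j'}=O(r/\beta)=O(\alpha).$$

In particular $j'=O(\log r)$, so $j'=j$ for large $r$. This proves (4). ∎

### Proof of Lemma 4

Start with $F=L$. If, along some subsequence, a hyperplane of $F$ contains $(1-o(1))|A|$ rows, pass to that subsequence and replace $F$ by the hyperplane. By (1) and (4), this can happen only a bounded number of times.

We obtain flats with $|A\cap F|=(1-o(1))|A|=\Omega(K^t)$, and a fixed $\gamma>0$ such that eventually

$$\text{no hyperplane of }F\text{ contains more than }(1-\gamma)|A\cap F|\text{ rows}. \tag{9}$$

Every column is constant on at least $|A\cap F|/K$ rows in $F$. By (F1), its restriction involves at most $\ell$ coordinates, for a fixed $\ell$.

Since $A\cap F$ affinely spans $F$, a restriction involving only a given set of at most $\ell$ coordinates is determined by its values on at most $\ell+1$ fixed rows. Thus at most $K^{\ell+1}$ restrictions have any given support.

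Call a restriction *exceptional* if it is not of the form $\tau(x_i)$ in the statement. Suppose their number is unbounded. Then so is the number of their supports. By (F4), for arbitrarily large $q$ we can find exceptional restrictions

$$g_i(x_J)+h_i(x_{P_i}),\qquad i\in[q].$$

Here $J,P_1,\dots,P_q$ are disjoint and each $P_i$ is nonempty. The function $g_i$ is affine, and $h_i$ is linear and involves every coordinate in $P_i$.

Call $z\in S^J$ *popular* if at least a fraction $\gamma K^{-\ell}/2$ of $A\cap F$ has $x_J=z$. Popular values account for at least a fraction $1-\gamma/2$ of these rows.

Fix a popular $z$, and suppose that $q'$ indices violate

$$g_i(z)+h_i(S^{P_i})\subseteq S. \tag{10}$$

Each violation forbids an assignment on $P_i$, and these sets are disjoint. Hence at most $(1-K^{-\ell})^{q'}K^t$ rows in $F$ have $x_J=z$. Popularity forces $q'=O(1)$.

There are at most $K^\ell$ popular values. So for large $q$, some $i$ satisfies (10) for all of them. By (F2), $h_i=\lambda x_k$ for a single coordinate $k$, and then $g_i(z)+\lambda S=S$. By (F3), $g_i$ has the same value at every popular $z$. By (9), it is constant. The restriction is therefore not exceptional, a contradiction. ∎

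### Proof of Lemma 5

We first show that, for each fixed $\eta>0$, reduced matrices of sufficiently large rank $r$ satisfy

$$\operatorname{size}(M)\ge\eta rK^r,\quad \operatorname{mono}(M)\ge\eta K^r
\quad\Longrightarrow\quad
\operatorname{mono}(M)\ge\frac{\operatorname{size}(M)}{3Kr}. \tag{11}$$

Otherwise, apply Lemmas 3 and 4 to a sequence of counterexamples. By (F3), there are at most $2r+O(1)$ distinct restrictions to $F$. The most common restriction and its most frequent value give a constant submatrix with at least

$$\frac{|B|}{2r+O(1)}\cdot\frac{(1-o(1))|A|}{K}$$

entries, a contradiction.

The conclusion of (11) does not involve $\eta$. This lets us carry a large constant block through many dimensions without accumulating losses.

Let $M$ be as in the lemma and $n=n(M)$. Iterating Lemma 2 gives nested reduced matrices $M=M_n,M_{n-1},\dots,M_0$ with $n(M_j)=j$. Put

$$\psi_j=\operatorname{size}(M_j)/K^j,\qquad \mu_j=\operatorname{mono}(M_j)/K^j .$$

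Then $\psi_n\ge\epsilon n$, $\psi_0\le K$, and $\psi_j-\psi_{j-1}\le\omega(\mu_j)$.

Let $i$ be the largest index with $\psi_i<\epsilon n/2$. By (2), every $j>i$ satisfies $j+1\ge\epsilon n/(2c_K)$, so all these matrices have large rank. Some $j_0>i$ has $\psi_{j_0}-\psi_{j_0-1}\ge\epsilon/2$. Since $\omega$ tends to zero at zero, $\mu_{j_0}\ge\mu$ for a constant $\mu=\mu(\epsilon,K)>0$. We may assume $\mu\le\epsilon/(12K)$.

Suppose $j>j_0$ and $\mu_{j-1}\ge\mu$. Since $M_{j-1}$ is a submatrix of $M_j$, we have $\mu_j\ge\mu/K$. Also $\psi_j\ge\epsilon n/2$, and $M_j$ has rank at most $j+1\le2n$. Thus (11) applies with $\eta=\mu/K^2$ and gives

$$\mu_j\ge\frac{\epsilon n/2}{6Kn}\ge\mu .$$

By induction $\mu_n\ge\mu$, so $\operatorname{mono}(M)\ge\mu K^{r-1}$. ∎

### Proof of Lemma 6

The zero matrix needs at most one member of the family. Let $M$ have rank $\rho\in[r]$, and choose a nonsingular $\rho\times\rho$ submatrix $G$. Then

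$$M_{ij}=x_i^TG^{-1}y_j,$$

where $x_i\in S^\rho$ is row $i$ restricted to the columns of $G$, and $y_j\in S^\rho$ is column $j$ restricted to the rows of $G$.

The polynomials

$$p_j(x)=\prod_{a\in S}(x^TG^{-1}y_j-a)$$

have degree at most $K$. Hence at most $\binom{r+K}{K}$ of them span all the others. Let $A$ be their common zero set in $S^\rho$, and put

$$B=\{y\in S^\rho:\ x^TG^{-1}y\in S\text{ for all }x\in A\}.$$

These sets contain all the $x_i$ and all the $y_j$, respectively, so both span. The matrix $[x^TG^{-1}y]_{A\times B}$ is therefore reduced, and it yields $M$ by selection of rows and columns. It is determined by $\rho$, $G$ and a list of $\binom{r+K}{K}$ vectors in $S^\rho$. There are at most $\Gamma_r$ possibilities in total. ∎

### Proof of Theorem 1

The first assertion follows from (2). The exact maximum follows from the last assertion and the construction in Section II.

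Suppose the last assertion fails for arbitrarily large $r$. Repeating rows or columns preserves clustering, so we may take the counterexamples to be reduced. Their ranks tend to infinity by (2). We may replace $r$ by the actual rank, because the size threshold increases with $r$ and an $r'$-clustered matrix is $r$-clustered for $r'\le r$. We may also assume that $\sigma$ is constant along the sequence.

Apply Lemmas 5, 3 and 4, in that order. After transposition and passage to a subsequence, we obtain flats $F$ of dimension $t$ with

$$|A\cap F|=\theta K^t=(1-o(1))|A| .$$

Call a class of columns with the same restriction to $F$ a *fiber*.

If $0\notin F$, the span of $F$ has dimension $t+1$, so each fiber has at most $K^{r-t-1}$ members. There are at most $2t+O(1)$ fibers. This gives $\operatorname{size}(M)\le(2/K+o(1))rK^r$, which is impossible for $K\ge3$.

Hence $F$ is eventually a subspace, and all restrictions are linear. There are at most $\sigma t+O(1)$ fibers, each contained in a coset of $F^\perp$. Therefore

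$$(b_r-\tfrac12)K^r<\operatorname{size}(M)\le(1+o(1))\,\theta\,(\sigma t+O(1))K^r .$$

It follows that

$$\theta\to1,\qquad t=r-o(r),\qquad |B|\ge(1-o(1))\sigma rK^{r-t}. \tag{12}$$

Every restriction involves at most $\ell=O(1)$ coordinates. If one failed to map $S^t$ into $S$, we would have $\theta\le1-K^{-\ell}$. So by (F2), eventually every restriction belongs to $E_t$, and

$$|B|\le b_tK^{r-t}=K^{o(r)}. \tag{13}$$

If $t=r$, this description says that $M$ is $r$-clustered. Thus $t<r$. We show that very few rows lie outside $F$.

Call a fiber *rich* if it has more than $(K-1)K^{r-t-1}$ members. By (1), it has two properties:

- It affinely spans its coset of $F^\perp$.
- Every row $x\notin F$ maps it onto $S$, because each level set of $x$ in that coset contains at most $K^{r-t-1}$ columns.

By (12), all but $o(r)$ elements of $E_t$ have rich fibers. Let $J\subseteq[t]$ consist of the indices $i$ for which the fiber over $e_i$ is not rich. Then $|J|=o(r)$. Fix $r-t+1$ affinely independent columns in one rich fiber.

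Suppose $x,x'\in A\setminus F$ agree on these columns and on the coordinate columns indexed by $J$. The first condition gives $x-x'\in F$. For $i\notin J$, both rows map the fiber over $e_i$ onto $S$. Their difference on this fiber is constant, and equals the $i$th coordinate of $x-x'$. By (F3), that coordinate is zero. The coordinates in $J$ vanish by assumption, so $x=x'$.

Consequently $|A\setminus F|\le K^{r-t+1+|J|}=K^{o(r)}$. With (13), this gives

$$\operatorname{size}(M)\le b_tK^r+K^{o(r)}\le(b_r-1+o(1))K^r,$$

a contradiction. The alphabet was allowed to vary throughout, so $r_0$ depends only on $K$. ∎

### Proof of Theorem 2

A matrix $T$ from Lemma 6, with row set $A$ and column set $B$, yields at most

$$|A|^{d_1}|B|^{d_2}\le K^{r(d_1-d_2)}\operatorname{size}(T)^{d_2}$$

members of $\mathcal M_r$. The first assertion of Theorem 1 now gives (5).

Assume the conditions of (6), and put $N_1=K^{rd_1}b_r^{d_2}$ and $g=\sigma^rr!$. If neither $M$ nor $M^T$ is $r$-clustered, the same holds for any $T$ that yields $M$. By Theorem 1, the number of such $M$ is at most

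$$\Gamma_rK^{rd_1}(b_r-\tfrac12)^{d_2}\le\Gamma_rN_1e^{-d_2/(2b_r)}\le\frac{N_1}{g}\,e^{-\Omega(d_2/r)}. \tag{14}$$

The last step uses $b_r\le3r$ and $\log(g\Gamma_r)=O(r^{K+1})=o(d_2/r)$.

There are $N_1$ pairs $(C,Z)$ describing clustered matrices. Call a pair *regular* if the columns of $C$ are nonzero and distinct up to sign, and $Z$ has no zero row. The fraction of irregular pairs is at most

$$2r^2K^{-d_1}+r(1-1/b_r)^{d_2}=o(1/g).$$

The product of a regular pair determines the columns of $C$ up to order, and also up to signs when $\sigma=2$. Once $C$ is chosen, it determines $Z$. Each such product thus comes from exactly $g$ regular pairs, and there are $(1+o(1))N_1/g$ clustered matrices. The same argument, with $d_1$ and $d_2$ exchanged, counts the matrices with a clustered transpose.

A matrix in both classes has at most $b_r$ distinct rows and at most $b_r$ distinct columns. The number of these is at most

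$$K^{b_r^2}b_r^{d_1+d_2}=N_1K^{b_r^2}(b_r/K^r)^{d_1}=o(N_1/g),$$

since $b_r/K^r\le5/9$. Together with (14), this proves (6) and the final assertion. ∎

### Proof of Theorem 3

Let $Y$ denote all $m$ observations, including their positions, and let $P_M$ be its law. A predictor defines a law $Q$ for $Y$. By the chain rule, its cumulative risk is $D(P_M\|Q)$.

For the upper bound, let $Q$ be the uniform mixture of the laws $P_M$, $M\in\mathcal M_r$. Since $Q\ge P_M/|\mathcal M_r|$, Theorem 2 gives

$$\max_MD(P_M\|Q)\le\log|\mathcal M_r|=rd_1\log K+d_2\log b_r+O(1). \tag{15}$$

For the lower bound, choose $C\in S^{d_1\times r}$ and $Z\in E_r^{d_2}$ independently and uniformly, and set $M=CZ$. Every predictor has average cumulative risk at least

$$I(C,Z;Y)=rd_1\log K+d_2\log b_r-H(C,Z\mid Y).$$

It remains to prove that $H(C,Z\mid Y)=o(d_1)$.

Let $\overline P$ be the time average of the mixture predictor in (15). Convexity gives $\mathbb E D(f(M)\|\overline P)=O(d_1/m)=o(1)$. Choose $\widehat M_{ij}\in S$ so that $f(\widehat M_{ij})$ is nearest to $\overline P_{ij}$ in total variation. The distributions $f(a)$ are fixed and distinct. Pinsker's inequality therefore shows that $\widehat M$ has an expected fraction $o(1)$ of incorrect entries.

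With probability $1-o(1)$, both of the following hold:

- Every $e_l$ occurs at least $d_2/(2b_r)$ times among the columns of $Z$.
- For all distinct $z,z'\in E_r$, the vectors $Cz$ and $Cz'$ differ in at least $d_1/2$ positions.

Both follow from the law of large numbers. For the second, each position agrees with probability at most $1/K\le1/3$.

Among the columns of type $e_l$, let $j_l$ be one in which $\widehat M$ has the fewest errors, taking $j_l=1$ if there is none. The list $(j_1,\dots,j_r)$ has entropy at most $r\log d_2$. By the first property, these columns of $\widehat M$ estimate $C$ with an expected fraction $o(1)$ of errors.

Given $C$, decode each column of $\widehat M$ to the nearest vector $Cz$ in Hamming distance. By the second property, this fails only in columns with at least $d_1/4$ errors. The expected fraction of incorrectly decoded columns of $Z$ is thus $o(1)$.

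Apply Fano's inequality to each entry of $C$ and each column of $Z$, and use concavity of the binary entropy. We obtain

$$H(C,Z\mid Y)\le r\log d_2+H(C\mid Y,j_1,\dots,j_r)+H(Z\mid Y,C)=o(d_1).$$

This proves (7). ∎
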